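# Finding Nearly Optimal Attribute Groupings with Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic way to describe a dataset is to divide its attributes into groups that are independent given the class. Henelius, Puolamäki and Ukkonen proposed to search for such groupings with classifiers. Their algorithm is correct under a monotonicity assumption that, as they note, their reward does not satisfy. We give a classifier-based algorithm with a guarantee for every distribution on $m$ discrete attributes. If the distribution is within squared Hellinger distance $\varepsilon$ of one that factorises into $k$ groups, the algorithm finds $k$ groups whose factorisation is within $O(k\varepsilon\log^2 m)$. It runs in polynomial time, given sample rows and sufficiently accurate classifiers that predict one attribute from others. By comparison, exact minimisation of mutual information can lose a factor $\Omega(m)$ already for two groups. The result allows interactions of any order, arbitrarily corrupted rows and continuous class variables.

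## 1 Introduction

Suppose that a hospital records a diagnosis and $m$ laboratory values for each patient. An analyst would like to know which values must be studied together and which can be treated separately. The answer is a *grouping*, that is, a partition $\mathcal S$ of the attributes into nonempty sets. If $P$ is the distribution of a row $(x,c)$ with class $c$, the grouping stands for the distribution

$$
P_{\mathcal S}(x,c)=P(c)\prod_{S\in\mathcal S}P(x_S\mid c). \tag{1}
$$

Henelius, Puolamäki and Ukkonen [10] test the hypothesis $P=P_{\mathcal S}$ by shuffling the groups independently within each class and retraining a classifier. Their ASTRID method then searches for a fine grouping that passes the test. A grouping may pass merely because the chosen classifier overlooks an interaction. The search, in turn, has a guarantee only if accuracy is monotonic in the set of unbroken groups.

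In this paper we look for a grouping that *every* classifier and *every* test finds hard to reject. We therefore measure a grouping by its *loss*

$$
L(\mathcal S)=H^2(P,P_{\mathcal S}),
$$

where $H^2$ is squared Hellinger distance. Up to constant factors, $1/L(\mathcal S)$ is the number of rows needed to tell $P$ from $P_{\mathcal S}$. Real data rarely factorise exactly, so the task is to compete with the best grouping, whatever its loss. We show that this can be done within a factor $O(k\log^2m)$.

The idea is to reveal the attributes of a row in random order, predicting each one just before it is revealed. Under an exact factorisation, the predictions for one group do not depend on when the other groups are revealed. The amount by which they do depend on it turns out to be the cut function of a hypergraph. On most rows, a nearly correct grouping gives small cuts in this hypergraph, so attributes that no small cut separates can be merged. Random subsampling ensures that many merges occur until a good grouping appears.

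**Running Example.** There are two panels of $h=m/2\ge4$ binary attributes, and the class is constant. Each panel is uniform on the strings of even parity. The panels are independent, except that with probability $\theta=3/(h-1)$ a recording fault copies the first into the second. Grouping by panels has loss at most $\theta$. Every other split into two groups has loss above $0.29$. Nevertheless, minimising mutual information selects one of the latter splits (Sec. 5.2), because each faulty row contributes about $h$ bits.

**Example 1.** Suppose that an arbitrary $\theta$-fraction of a factorised population is replaced by anything else. Our guarantee then holds with $\varepsilon=\theta$. No model is assumed for the factors or for the corruption.

**Example 2.** Surrogate data can be made by shuffling groups within classes [10]. The loss bounds the effect of this shuffling on every subsequent analysis (Sec. 5.1).

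**Example 3.** Extending the search to regression is left open in [10], since rows with a continuous response cannot be shuffled within classes. Our search uses the class only as an input to the classifiers, so it applies unchanged.

### 1.1 Contributions

- We give a polynomial-time algorithm that finds, for all $k$ at once, a grouping into $k$ parts whose loss is within a factor $O(k\log^2m)$ of optimal, up to an arbitrarily small additive error (Theorem 1).
- We construct from classifier predictions a symmetric submodular function that is small on every nearly correct grouping, with exponential tails once a small set of rows is excluded (Secs. 4.1 and 4.3).
- We show that logarithmically many subsampling rates expose dependence of every order (Sec. 4.4).
- We show that mutual information loses a factor $\Omega(m)$, and that the dependence on $k$ cannot be dropped (Sec. 5).

## 2 Related Work

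The starting point is [10], which extends a permutation test of Ojala and Garriga [18] from singleton groups to arbitrary groupings. We keep its goal and its use of classifiers. We replace the accuracy of one classifier by a loss that controls all of them.

The established approach with guarantees minimises an entropy criterion. Queyranne's algorithm [19] finds the split of least mutual information, and Narasimhan, Jojic and Bilmes [17] apply it to clustering. For $k$ groups this becomes submodular $k$-partition. That problem has a $(k-1)$-approximation [21] and was recently solved exactly for $k=5$ [13]. These guarantees concern Kullback–Leibler divergence, in which rare rows can dominate. Ryabko [20] recovers groups that are exactly independent.

The closest work on approximate decompositions is by Bogdanov and Wang [1]. They approximate a queried *function* of $m$ variables by a sum of functions of disjoint sets of variables, losing a factor $O(km^2)$ for general error metrics. For real functions, the 2-norm and two parts, they obtain essentially optimal solutions by viewing the Efron–Stein decomposition [5] as a hypergraph. We borrow this view. Their variables are independent, whereas our attributes are not, so we apply it to auxiliary random times. We know of no earlier polynomial-time method with ratio $o(m)$ for the loss $L$ and arbitrary distributions.

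The outer loop follows the minimum cut algorithm of Matula [16], which either finds a vertex of small degree or contracts well-connected vertices. Accepting a constant risk for each constant-factor contraction comes from random contraction, in particular its version for hedge graphs by Ghaffari, Karger and Panigrahi [7]. Lemma 1 is a discrete form of standard estimates for Hellinger processes [11]; see also [12]. Robust estimation methods such as [4] handle corrupted rows for parametric families, including products with known factors.

## 3 Scoring a Single Grouping

We fix notation, relate the loss to changes in predictions, and explain how classifiers measure these changes.

### 3.1 Preliminaries

There are $m\ge2$ attributes with arbitrary finite alphabets. The class takes values in an arbitrary measurable space. For disjoint sets of attributes $A$ and $B$, we write $p(X_B\mid x_A,c)$ for the conditional distribution under $P$. Conditional distributions on null events are chosen arbitrarily.

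For distributions with densities $p$ and $q$,

$$
H^2(P,Q)=1-\int\sqrt{pq}=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .
$$

Marginalisation does not increase $H^2$. The quantity $1-H^2$ is multiplicative over independent samples, and $H^2\le\mathrm{TV}\le\sqrt{2H^2}$, where TV is total variation distance.

Call $Q$ *$k$-factorised* if, for some grouping into $k$ parts, the groups are independent given the class under $Q$. Our benchmark is

$$
\mathrm{OPT}_k=\inf\{H^2(P,Q):Q\text{ is }k\text{-factorised}\}\ \le\ \min_{|\mathcal S|=k}L(\mathcal S).
$$

A *block* is a nonempty set of attributes. Its *dependence* on the remaining attributes is

$$
d(B)=L(\{B,B^c\})=\mathbb E_P\,H^2\big(p(X_B\mid x_{B^c},c),\,p(X_B\mid c)\big). \tag{2}
$$

### 3.2 Accumulating Prediction Changes

Let $v_1,\dots,v_b$ be an ordered partition of the attributes into blocks. Given distributions $P,Q$ and a row $(x,c)$, define

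$$
h_i=H^2\big(p(X_{v_i}\mid x_{v_1},\dots,x_{v_{i-1}},c),\ q(X_{v_i}\mid x_{v_1},\dots,x_{v_{i-1}},c)\big),
\qquad W=\sum_{i=1}^b h_i .
$$

**Lemma 1.**

(a) $\int\sqrt{pq}\,(e^W-1)\le H^2(P,Q)$.

(b) If $P$ and $Q$ have the same class distribution, then $H^2(P,Q)\le12\,\mathbb E_P\min(1,W)$.

*Proof.* Let $p_i,q_i$ be the two conditional distributions in $h_i$. Given the class and the earlier blocks,

$$
\sum_{x_{v_i}}\sqrt{p_iq_i}\,e^{h_i}=(1-h_i)e^{h_i}\le1 .
$$

Summing out the blocks from last to first gives $\int\sqrt{pq}\,e^W\le1$, which is (a).

For (b), work under $P$. Put $s=\mathbb E\min(1,W)$ and $M_i=\prod_{j\le i}\sqrt{q_j/p_j}$, evaluated at the row, with $M_0=1$. Then $M_i^2$ is a supermartingale, $\mathbb E[M_i\mid\text{past}]=M_{i-1}(1-h_i)$, and $\mathbb EM_b=1-H^2(P,Q)$.

Let $\sigma$ be the first $i<b$ such that $M_i>2$ or $h_1+\dots+h_{i+1}>1$, and let $\sigma=b$ if there is none. This is a stopping time, since $h_{i+1}$ depends only on the class and the first $i$ blocks. Hence

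$$
1-\mathbb EM_\sigma=\mathbb E\sum_{i\le\sigma}M_{i-1}h_i\le2s,
\qquad
\mathbb E(M_\sigma-1)^2\le2-2\,\mathbb EM_\sigma\le4s .
$$

As $z\le2(z-1)^2$ for $z\ge2$, we have $\mathbb E[M_\sigma;M_\sigma>2]\le8s$. If $\sigma<b$ and $M_\sigma\le2$, then $W>1$, which has probability at most $s$. Therefore

$$
\mathbb EM_b\ge\mathbb E[M_\sigma;\sigma=b]\ge1-2s-8s-2s. \qquad\square
$$

**Lemma 2.** If $\mathcal S=\{B_1,\dots,B_k\}$, then $L(\mathcal S)\le12\sum_{i<k}d(B_i)$.

*Proof.* Apply Lemma 1(b) to $P$ and $P_{\mathcal S}$ in the order $B_k,B_1,\dots,B_{k-1}$. The first term of $W$ is zero. The term for $B_i$ has expectation equal to the dependence of $B_i$ on the preceding blocks. By marginalisation, this is at most $d(B_i)$. $\square$

### 3.3 Scoring Using Classifiers

The algorithm may draw independent rows from $P$. For each attribute $j$ and each set $A\not\ni j$, it may also call a fixed probabilistic classifier $\hat p(X_j\mid x_A,c)$. A call either evaluates a predicted probability or draws a value from the prediction. We count calls and arithmetic operations at unit cost.

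The classifiers are *$\eta$-accurate* if, for all $j$ and $A$,

$$
\mathbb E_P\,H^2\big(p(X_j\mid x_A,c),\hat p(X_j\mid x_A,c)\big)\le\eta .
$$

Excess log-loss at most $2\eta$ suffices. The classifiers need not be consistent with one another. We predict a block by multiplying the predictions for its attributes in a fixed order, each conditioned also on its predecessors.

**Lemma 3.** For $\eta$-accurate classifiers and disjoint $A,B$,

$$
\mathbb E_P\left\|\sqrt{p(X_B\mid x_A,c)}-\sqrt{\hat p(X_B\mid x_A,c)}\right\|_2\le\sqrt{24m\eta}. \tag{3}
$$

The squared Hellinger distance between two predictions for a block has an unbiased estimator with values in $[0,1]$ that uses $O(m)$ calls.

*Proof.* Apply Lemma 1(b), with $(x_A,c)$ in the role of the class. It bounds the expected squared Hellinger distance by $12m\eta$, and Jensen's inequality gives (3). For predictions $a,a'$, draw $y$ from $(a+a')/2$ and return $1-2\sqrt{a(y)a'(y)}/(a(y)+a'(y))$. $\square$

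Since $1-H^2$ is an inner product of unit vectors,

$$
|H^2(a,a')-H^2(\hat a,\hat a')|\le\|\sqrt a-\sqrt{\hat a}\|_2+\|\sqrt{a'}-\sqrt{\hat a'}\|_2 . \tag{4}
$$

Thus averaging (2) over fresh rows estimates $d(B)$ with bias at most $2\sqrt{24m\eta}$.

## 4 Automatically Finding Groupings

We can now bound the loss of a given grouping, but there are exponentially many to choose from.

**Problem 1.** Given rows from $P$ and accurate classifiers, find for each $k$ a grouping into $k$ parts whose loss is comparable to $\mathrm{OPT}_k$.

**Theorem 1.** There are absolute constants $C,c_0>0$ and a randomised algorithm with the following property. Let $P$ be any distribution, let $\varepsilon,\gamma\in(0,1)$, and suppose that the classifiers are $\eta$-accurate with $\eta\le c_0\varepsilon^2/m^4$. The algorithm uses $\mathrm{poly}(m,1/\varepsilon,\log(1/\gamma))$ rows, calls and operations. It returns groupings $\mathcal S_2,\dots,\mathcal S_m$ with $|\mathcal S_k|=k$. With probability at least $1-\gamma$,

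$$
L(\mathcal S_k)\le C\,k\,(\log m)^2\,(\mathrm{OPT}_k+\varepsilon)\qquad\text{for all }k .
$$

No bound depends on the alphabet sizes or on the number of classes. The rest of this section proves the theorem.

### 4.1 A Cut Function from Random Orders

Fix rows $(x^i,c^i)$, $i=1,\dots,N$. Fix also a set $E$ of disjoint blocks, called a *cell*, and a *background* $Z$ of further blocks.

Give the blocks of $E$ independent uniform times $t_v\in[0,1]$. The prediction for $v\in E$ on row $i$ is

$$
p_v^i(t)=p\big(X_v\mid x^i_{Z\cup\{w\in E:\,t_w<t_v\}},\,c^i\big).
$$

For $B\subseteq E$, let $t^B$ be obtained by redrawing the times of the blocks in $B$.

**Definition 1.** For $S\subseteq E$, let $o(v)$ be whichever of $S$ and $E\setminus S$ does not contain $v$. Set

$$
g(S)=\sum_{v\in E}\sum_{i=1}^N\mathbb E\,H^2\big(p_v^i(t),\,p_v^i(t^{o(v)})\big),
$$

where the expectation is over the times only. The *connectivity* of distinct blocks $u,v\in E$ is

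$$
\lambda(u,v)=\min\{g(S):u\in S,\ v\notin S\}.
$$

Define $\hat g$ and $\hat\lambda$ in the same way from the classifiers.

**Lemma 4.**

(a) Both $g$ and $\hat g$ are cut functions of hypergraphs with nonnegative weights. In particular, they are symmetric and submodular.

(b) Let $a\ge0$. If every $u\in U\subseteq E$ satisfies $\lambda(u,v)\le a$ for all $v\ne u$, then $\sum_{u\in U}g(\{u\})\le2a|E|$.

(c) The value $\hat\lambda(u,v)$ can be computed within $\pm1$, with failure probability $\zeta$, in time $\mathrm{poly}(m,N,\log(1/\zeta))$.

*Proof.* (a) Let $G_v(t)$ be the concatenation of the vectors $\sqrt{p_v^i(t)}$ over all rows. Write its orthogonal Efron–Stein decomposition with respect to the times as $G_v=\sum_{A\subseteq E}G_{v,A}$. Then

$$
\sum_i\mathbb E\,H^2\big(p_v^i(t),p_v^i(t^B)\big)
=\mathbb E\big\|G_v-\mathbb E[G_v\mid t_{E\setminus B}]\big\|^2
=\sum_{A\cap B\ne\emptyset}\mathbb E\|G_{v,A}\|^2 . \tag{5}
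$$

For each $v$ and $A$, create a hyperedge $A\cup\{v\}$ of weight $\mathbb E\|G_{v,A}\|^2$. It is cut by $S$ exactly when $A$ meets $o(v)$. The same argument applies to $\hat g$.

(b) A symmetric submodular function has a Gomory–Hu tree [8, 9]. This is a tree on $E$ in which deleting any edge $uv$ leaves two components, each with $g$-value $\lambda(u,v)$. The set $E\setminus\{u\}$ is the disjoint union of the branches at $u$. Symmetry and subadditivity give

$$
g(\{u\})\le\sum_{v\text{ adjacent to }u}\lambda(u,v).
$$

Sum over $u\in U$, and note that the degrees in the tree add up to less than $2|E|$.

(c) The values of $\hat g$ lie in $[0,Nm]$. By Lemma 3 and Hoeffding's inequality, each can be estimated within $\pm\xi$ using polynomially many calls. The Lovász extension of $S\mapsto\hat g(S\cup\{u\})$, for $S\subseteq E\setminus\{u,v\}$, is convex on the unit cube and has minimum $\hat\lambda(u,v)$ [14]. Its values are convex combinations of at most $m$ values of $\hat g$. The coordinates of a subgradient are differences of two such values. Thus $K$ steps of projected subgradient descent find the minimum with error $O(Nm^2/\sqrt K+m\xi)$. Choose $K$ and $1/\xi$ polynomially large. $\square$

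### 4.2 The Algorithm

A run of the algorithm takes a guess $\rho$ for the optimal distance. We use the constants

$$
\beta=10^{-4},\qquad r_{\max}=\lceil\log_2(2m)\rceil,\qquad J=2(r_{\max}+1),
$$

$$
\tau=2\ln(6Jm/\beta),\qquad T=\lceil3360\ln m\rceil .
$$

For $\varepsilon\le\rho\le\beta/48$, set

$$
N=\left\lfloor\frac{\beta}{24\rho}\right\rfloor,
\qquad
\delta=\frac{12\,\big(112(\tau+4)J+1\big)}{N}=O(\rho\log^2m).
$$

A *layer* consists of an integer $r\in\{0,\dots,r_{\max}\}$ and a mode, either *hidden* or *revealed*. There are $J$ layers.

> **Algorithm 1** (one run).
>
> Let $V$ consist of the $m$ singleton blocks, and record $V$. Repeat the following round $T$ times.
>
> 1. Draw $N$ fresh rows.
> 2. Independently for each layer, assign each block of $V$ independently and uniformly to one of $2^r$ cells.
> 3. Give each nonempty cell $E$ the background $Z=\emptyset$ in a hidden layer, or $Z=V\setminus E$ in a revealed layer.
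> 4. For each pair $u,v$ in each cell, estimate $\hat\lambda(u,v)$ within $\pm1$, with total failure probability at most $\beta/6$. *Link* $u$ and $v$ if the estimate exceeds $\tau+2$.
> 5. Merge each connected component of the links into one block, and record the new $V$.

The two modes deal with opposite kinds of dependence. If many attributes are copies of one another, any one of them rarely affects a prediction until most of the others are hidden. If many attributes satisfy a parity relation, any one of them rarely affects a prediction until most of the others are revealed.

For the analysis, fix a $k$-factorised distribution $Q$ with grouping $\mathcal S^*$ and $H^2(P,Q)\le\rho$. In the next two subsections the partition $V$ at the start of the round is fixed.

### 4.3 Merges Are Safe

Call a round *regular* if every estimate is within $2$ of the corresponding $\lambda(u,v)$ and no link joins different groups of $\mathcal S^*$.

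**Lemma 5.** If $V$ refines $\mathcal S^*$, the round is regular with probability at least $1-\beta$.

*Proof.* Condition on the cells, which are independent of the rows. In each layer the cells partition $V$. Since $t$ and $t^B$ have the same distribution, (3) and (4) give

$$
\mathbb E\sum_{\text{cells}}\max_S|\hat g(S)-g(S)|\le2NJm\sqrt{24m\eta}\le\beta/6 .
$$

The last inequality holds for small enough $c_0$, because $N\le1/\varepsilon$ and $J=O(\log m)$. By Markov's inequality and step 4, all estimates are within $2$ of $\lambda$, except with probability $\beta/3$.

Call a row *clean* if $p\le4q$ there. On other rows $(\sqrt p-\sqrt q)^2\ge p/4$, so they have $P$-probability at most $8\rho$. All $N$ rows are therefore clean, except with probability $8\rho N\le\beta/3$.

On clean rows $p\le2\sqrt{pq}$. For every fixed order of the blocks, Lemma 1(a) consequently gives

$$
\mathbb E_P\big[\mathbf 1_{\text{clean}}\,e^W\big]\le1+2\rho . \tag{6}
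$$

Fix a cell, define $q_v^i(t)$ from $Q$ as $p_v^i(t)$ was defined from $P$, and put

$$
\overline W=\mathbb E_t\sum_{i=1}^N\sum_{v\in E}H^2\big(p_v^i(t),q_v^i(t)\big).
$$

For fixed $t$, order the background first, then the cell by time, and then the remaining blocks. The inner sum is at most $W$ for this order and row $i$. Jensen's inequality, independence of the rows and (6) yield

$$
\mathbb E\big[\mathbf 1_{\text{all clean}}\,e^{\overline W}\big]\le(1+2\rho)^N\le2 .
$$

There are at most $Jm$ nonempty cells. The probability that all rows are clean but some cell has $\overline W>\tau/2$ is thus at most $2Jm\,e^{-\tau/2}=\beta/3$.

Suppose that none of these three failures occurs. In any cell, let $S$ consist of the blocks belonging to one group of $\mathcal S^*$. Because $Q$ factorises, $q_v^i(t)$ depends only on the times of blocks in the same group as $v$. In particular, it does not depend on the times in $o(v)$. Conditional expectation minimises squared error, so (5) gives

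$$
g(S)\le\sum_{v,i}\mathbb E_t\Big\|\sqrt{p_v^i(t)}-\sqrt{q_v^i(t)}\Big\|^2=2\overline W\le\tau .
$$

Blocks from different groups therefore have connectivity at most $\tau$, and they are not linked. $\square$

The rows that are not clean may have enormous cuts, as in the running example. The algorithm does not try to recognise them. It draws so few rows per round that it usually meets none.

### 4.4 Merges Are Plentiful

Let $\deg_\ell(u)$ be $g(\{u\})$ in the cell containing $u$ in layer $\ell$, and let $\deg(u)=\sum_\ell\deg_\ell(u)$. The next lemma shows that these degrees capture the dependence of $u$, whatever its form.

**Lemma 6.** For every $u\in V$ and every integer $0\le\Theta\le Nd(u)/12$,

$$
\mathbb E\min(\Theta,\deg(u))\ge\Theta/14 .
$$

*Proof.* Assume $\Theta\ge1$. Independent nonnegative random variables $Y_j$ satisfy

$$
\mathbb E\min\Big(\Theta,\sum_jY_j\Big)\ge\frac12\min\Big(\Theta,\sum_j\mathbb E\min(\Theta,Y_j)\Big). \tag{7}
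$$

To see this, put $z_j=\min(1,Y_j/\Theta)$ and use $\min(1,\sum z_j)\ge1-\prod(1-z_j)$. The expectation of the right side is at least $1-e^{-\sum\mathbb Ez_j}\ge\frac12\min(1,\sum\mathbb Ez_j)$.

*Step 1: one order sees all the dependence.* Give the blocks $v\ne u$ independent uniform times $s_v$. Let $A_v=\{w\ne u:s_w<s_v\}$ and

$$
h_v^i=H^2\big(p(X_v\mid x^i_u,x^i_{A_v},c^i),\ p(X_v\mid x^i_{A_v},c^i)\big).
$$

For fixed times, $\sum_vh_v^i$ is the quantity $W$ for $P$ and $P_{\{u,u^c\}}$, with $u$ placed first. Lemma 1(b) gives $\mathbb E\min(1,\sum_vh_v^i)\ge d(u)/12$. Applying (7) to the independent rows, we obtain, for every fixed choice of times,

$$
\mathbb E_{\text{rows}}\min\Big(\Theta,\sum_{i,v}h_v^i\Big)\ge\Theta/2 . \tag{8}
$$

*Step 2: the layers cover this order.* Associate with a hidden layer the window $[0,2^{-r}]$, and with a revealed layer the window $[1-2^{-r},1]$. Let $Y_\ell$ be the sum of $h_v^i$ over all rows and all $v$ whose time lies in the middle third of window $\ell$.

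The middle thirds cover $[2^{-r_{\max}}/3,\ 1-2^{-r_{\max}}/3]$. All times lie in this interval with probability at least $2/3$. By (8),

$$
\mathbb E\min\Big(\Theta,\sum_\ell Y_\ell\Big)\ge\Theta/3 . \tag{9}
$$

*Step 3: a layer measures its own window.* Fix the rows and a layer $\ell$. The set

$$
E=\{u\}\cup\{v\ne u:s_v\text{ lies in window }\ell\}
$$

has the same distribution as the cell of $u$ in that layer. Given $E$, the rescaled times of $E\setminus\{u\}$ are independent and uniform. All blocks outside $E$ come later in a hidden layer and earlier in a revealed layer. This matches the background used by the algorithm.

Consider the term of $g(\{u\})$ belonging to $v\ne u$. Redrawing $t_u$ moves $u$ across $v$ with probability $2t_v(1-t_v)$, and the prediction on row $i$ then changes by exactly $h_v^i$. In the middle third this probability is at least $4/9$. Hence $g(\{u\})\ge\frac49\mathbb E[Y_\ell\mid E]$. By concavity of $\min(\Theta,\cdot)$, still with the rows fixed,

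$$
\mathbb E\min(\Theta,\deg_\ell(u))\ge\tfrac49\,\mathbb E\min(\Theta,Y_\ell).
$$

Given the rows, the algorithm's layers are independent. Apply (7) to them, use $\sum_\ell\min(\Theta,Y_\ell)\ge\min(\Theta,\sum_\ell Y_\ell)$, and average over the rows. With (9), this gives

$$
\mathbb E\min(\Theta,\deg(u))\ge\frac12\cdot\frac49\cdot\frac\Theta3\ge\frac\Theta{14}. \qquad\square
$$

Call $V$ *good* if it has at least $k$ blocks and its $k-1$ smallest values of $d$ sum to at most $(k-1)\delta$. Put $\Phi(V)=|V|-k+2$.

**Lemma 7.** Suppose that $V$ refines $\mathcal S^*$ and is not good. Conditional on the round being regular, the expected new value of $\Phi$ is at most $(1-1/3360)\,\Phi(V)$.

*Proof.* Let $d^*$ be the $(k-1)$-th smallest value of $d$ on $V$. Define

$$
\Theta_u=\left\lfloor\frac{N\min(d(u),d^*)}{12}\right\rfloor,
\qquad
\Theta^*=\left\lfloor\frac{Nd^*}{12}\right\rfloor,
\qquad
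\Sigma=\sum_{u\in V}\Theta_u .
$$

Since $V$ is not good, the average of $\min(d(u),d^*)$ over $V$ exceeds $\delta$. Also, at least $\Phi(V)$ blocks have $d(u)\ge d^*$. Thus

$$
\Sigma\ge112(\tau+4)J|V|,\qquad\Sigma\ge\Phi(V)\,\Theta^* . \tag{10}
$$

The variable $F=\sum_u\min(\Theta_u,\deg(u))$ lies in $[0,\Sigma]$, and its mean is at least $\Sigma/14$ by Lemma 6. Therefore $F\ge\Sigma/28$ with probability at least $1/28$. By Lemma 5, this event has probability at least $1/28-\beta\ge1/30$ conditional on regularity.

In a regular round, a block with no links has connectivity at most $\tau+4$ to every other block in each of its cells. By Lemma 4(b) and (10), such blocks contribute at most $2(\tau+4)J|V|\le\Sigma/56$ to $F$.

If $F\ge\Sigma/28$, the linked blocks must therefore contribute at least $\Sigma/56$. Each contributes at most $\Theta^*$, so there are at least $\Phi(V)/56$ of them. Merging reduces the number of blocks by at least half this amount, namely $\Phi(V)/112$. Since $\Phi$ never increases and $30\cdot112=3360$, the claim follows. $\square$

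### 4.5 Proof of Theorem 1

*One run.* Consider the auxiliary process in which each round is conditioned on being regular, given the preceding rounds. Its partitions always refine $\mathcal S^*$, so $2\le\Phi\le m$. By Lemma 7, it fails to record a good partition with probability at most

$$
\tfrac12\,m\,(1-1/3360)^T\le\tfrac12 .
$$

By Lemma 5, each conditioning event has probability at least $1-\beta$. The actual run therefore records a good partition with probability at least

$$
\tfrac12(1-\beta)^T\ge\frac1{3\sqrt m}.
$$

*The full algorithm.* For each $\rho\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\rho\le\beta/48$, perform $\lceil3\sqrt m\ln(2m/\gamma)\rceil$ independent runs. Record the singleton partition in any case. Using Sec. 3.3, estimate $d$ within $\pm\varepsilon$ for every recorded block, with total failure probability at most $\gamma/2$.

For each $k$, every recorded partition with at least $k$ blocks supplies a candidate. The candidate consists of the $k-1$ blocks of least estimated dependence, together with the union of the others. Its score is the sum of these $k-1$ estimates. Return the candidate of least score as $\mathcal S_k$. By Lemmas 3 and 4(c), the total cost is polynomial.

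*Correctness.* Fix $k$. If $\mathrm{OPT}_k+\varepsilon>\beta/96$, the claimed bound is trivial for large $C$, since $L\le1$. Otherwise one of the guesses satisfies

$$
\mathrm{OPT}_k+\varepsilon\le\rho\le2(\mathrm{OPT}_k+\varepsilon).
$$

For this guess a distribution $Q$ as in Sec. 4.2 exists. Some run then records a good partition, except with probability $\gamma/(2m)$. If the estimates are accurate, the true dependences of the $k-1$ selected blocks sum to at most $(k-1)(\delta+2\varepsilon)$. Lemma 2 gives

$$
L(\mathcal S_k)\le12(k-1)(\delta+2\varepsilon)=O\big(k\log^2m\,(\mathrm{OPT}_k+\varepsilon)\big).
$$

The runs do not depend on $k$, and a union bound over $k$ completes the proof. $\square$

## 5 Consequences and Limits

### 5.1 Significance Tests and Surrogate Data

Theorem 1 can be read as a statement about statistical significance. If some factorisation is hard to reject with $n_0$ rows, the algorithm finds one that is hard to reject with $n_0/O(k\log^2m)$ rows.

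**Corollary 1.** Suppose that $\mathrm{TV}(P^{n_0},Q^{n_0})\le1/2$ for some $k$-factorised $Q$ and some $n_0\ge2$. Run the algorithm with $\varepsilon=1/n_0$. With probability at least $1-\gamma$, its output has the following properties for a fresh dataset of any size $n$, where $\Delta=O\big(\sqrt{kn/n_0}\,\log m\big)$.

(a) Every level-$\alpha$ test of the hypothesis that the data factorise according to $\mathcal S_k$ rejects with probability at most $\alpha+\Delta$. This includes the test of [10] with any classifier.

(b) Shuffling the groups of $\mathcal S_k$ independently within classes changes the distribution of the dataset by at most $2\Delta$ in total variation. It therefore changes the expected test accuracy of every learning algorithm by at most $2\Delta$.

*Proof.* We have $1-(1-H^2(P,Q))^{n_0}\le1/2$, so $\mathrm{OPT}_k\le(\ln2)/n_0$. Theorem 1 gives

$$
\mathrm{TV}(P^n,P_{\mathcal S_k}^n)\le\sqrt{2nL(\mathcal S_k)}\le\Delta ,
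$$

which proves (a). Shuffling preserves $P_{\mathcal S_k}^n$ and cannot increase total variation, so the triangle inequality proves (b). $\square$

### 5.2 Comparison with Mutual Information

**Proposition 1.** In the running example, every split into two groups of least mutual information has loss $\Omega(m)$ times the least possible loss.

*Proof.* For the split into panels, $P_{\mathcal S}$ is the fault-free distribution, so the loss is at most $\theta=3/(h-1)$.

Every other split divides a panel. The parity of that panel is even under $P$ and uniform under $P_{\mathcal S}$. By marginalising to this parity, the loss is at least $1-2^{-1/2}$.

Given the fault indicator, the mutual information between the panels is $\theta(h-1)=3$ bits. Removing the conditioning costs at most one bit, leaving at least two. Splitting off one binary attribute costs at most one bit. The split into panels is therefore not a minimiser. $\square$

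### 5.3 Dependence on the Number of Groups

The factor $k$ in Theorem 1 is necessary. Let all attributes equal a common Bernoulli variable of mean $\theta$. Comparison with a point mass gives $\mathrm{OPT}_k\le\theta$. Every grouping into $k\ge2$ parts has loss

$$
1-(1-\theta)^{(k+1)/2}-\theta^{(k+1)/2}\sim\tfrac12(k+1)\theta\qquad(\theta\to0).
$$

There is also a computational obstacle if we compete only with $\min_{|\mathcal S|=k}L(\mathcal S)$. Given a hypergraph on the attributes, let the class be a uniformly random hyperedge. Given the class, let the attributes be uniform bits subject to even parity on that hyperedge. Exact classifiers are easy to implement, and $L(\mathcal S)$ equals $1-2^{-1/2}$ times the fraction of hyperedges cut by $\mathcal S$.

The problem thus contains hypergraph $k$-cut. When $k$ is part of the input, that problem has no polynomial-time polylogarithmic approximation under the exponential time hypothesis [3, 15]; see also [2]. For randomised algorithms, the randomised form of the hypothesis is needed.

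## 6 Discussion and Conclusion

Accurate classifiers suffice to find a nearly best factorisation of an arbitrary distribution in polynomial time. No monotonicity, parametric model or bound on the order of the interactions is required. For two groups, the factor $\Omega(m)$ lost by mutual information becomes $O(\log^2m)$.

The theorem reduces the search to prediction. It does not say that accurate classifiers are easy to train, which depends on the distribution. For explicit models with efficiently computable marginals, such as mixtures of products and graphical models of bounded treewidth, exact predictions are available and the entire procedure is polynomial. We have not optimised the constants or the degree of the polynomial, and we report no experiments.

One logarithm in the ratio comes from the number of layers, and the other from the union bound over cells. Whether a constant factor is possible for two groups remains open. For hedge graphs, where the dependences are given explicitly, approximation schemes are known [6, 7].
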